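# THE COST OF CUTTING OFF: DETERMINISTIC UNIMODAL OPTIMIZATION ON VERTEX-TRANSITIVE GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every finite connected vertex-transitive graph, of any degree, we determine up to an absolute constant factor how many evaluations a deterministic algorithm needs to minimize a unimodal function. For $N$ points and vertex expansion $h$, the answer is $hN$ times an explicit logarithm. This logarithm is bounded unless the graph is a ring, that is, a cyclic arrangement of equal blocks respected by the symmetries, with edges only between nearby blocks. The proof rests on an isoperimetric alternative for vertex-transitive graphs. The same alternative shows that the treewidth and the pathwidth of every such graph have order $hN$. We obtain the exact order of the number of evaluations for standard neighbourhoods on strings, subsets, permutations and tours.

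**Key words:** unimodal optimization, cutting off algorithms, vertex-transitive graphs, isoperimetry, treedepth.

## 1. Introduction

Antamoshkin and Koshkin (1991) minimize a unimodal function on the Boolean cube $B_2^n$ by evaluating it on a separating level and discarding one side. Binary search over the levels costs $O(2^n\log n/\sqrt n)$ evaluations, so the total examination of the cube is avoided. Their method raises two questions. For which symmetric search spaces can the total examination be avoided, and by what factor? When is the logarithm of the binary search really needed? We answer both for all finite connected vertex-transitive graphs.

**Designations.** Throughout, $G$ is a connected graph on a set $V$ of $N\ge2$ points, $\Gamma$ is any group of automorphisms transitive on $V$, and $\Delta$ is the degree. A function $f:V\to\mathbb R$ is *unimodal* if its values are distinct and it has exactly one local minimum.

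Let $D(G)$ be the least worst-case number of evaluations with which a deterministic algorithm locates the minimum of a unimodal function. Let $D'(G)\ge D(G)$ be the same quantity for finding some local minimum of an arbitrary function. Only evaluations are counted. The sign $\asymp$ means equality up to absolute constant factors.

For $A\subseteq V$, let $\partial A$ be the set of points outside $A$ with a neighbour in $A$, and let $\bar A=A\cup\partial A$. Put
$$h=\min_{1\le|A|\le N/2}\frac{|\partial A|}{|A|},\qquad b=hN,\qquad \varphi(m)=\min_{1\le|A|\le m}\frac{|\partial A|}{|\bar A|},\qquad \Phi=\sum_{m=1}^N\varphi(m).$$
Then $2/N\le h\le2$. The function $\varphi$ is non-increasing, is at most $1$, and vanishes for $m\ge N$.

Let $m_0\ge0$ be the largest size of a set $A$ with $|A|\le N/2$ and $|\partial A|\le b/2000$. Put $m_*=\max\{m_0,b/4\}$, so that $m_*\le N/2$.

The *treedepth* $\operatorname{td}(G)$ is the least height, counted in points, of a rooted tree on $V$ in which every edge of $G$ joins an ancestor to a descendant.

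Following DeVos and Mohar (2011), we call $G$ an *$(s,t)$-ring* if $V$ splits into $\ell\ge3$ blocks $V_i$, $i\in\mathbb Z_\ell$, of size $s$, such that:

- every $g\in\Gamma$ permutes the blocks by a map $i\mapsto\pm i+c$;
- neighbours lie in blocks at cyclic distance at most $t$.

**Results.** The main result, Theorem 4.1, is that every such graph $G$ satisfies
$$D(G)\asymp D'(G)\asymp\operatorname{td}(G)\asymp\Phi\asymp b\ln(N/m_*),$$
and that all these quantities are $\asymp b$ unless $G$ is an $(s,t)$-ring with $st\le96b$. It is deduced from Theorem 3.1, which says that a set with small boundary forces either a ring, or sets with much smaller boundary at all smaller scales.

**Earlier work.** Llewellyn, Tovey and Trick (1989) connected local optimization with a separation game. For the cube they obtained bounds of orders $2^n/\sqrt n$ and $2^n\log n/\sqrt n$. For a general graph with separation number $\sigma$, Santha and Szegedy (2004) gave the upper bound $O((\sigma+\Delta)\log N)$. These are the upper bounds for deterministic search quoted by Brânzei, Panageas and Paparas (2026). Randomized search behaves differently and is not treated here; see Aldous (1983) and, for vertex-transitive graphs, Dinh and Russell (2010).

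The closest structural result is by DeVos and Mohar (2011). Suppose that $|A|\le N/2$, that $\bar A$ is connected, that $|\partial A|=k$, and that the diameter is at least $31(k+1)^2$. They show that then $|A|\le2k^3+k^2$ or the graph is a ring with $st\le k/2$. Theorem 3.1 has a worse constant in the ring case, but it needs no diameter hypothesis and controls all scales below $|A|$. Mimura (2014) relates gaps between multi-way isoperimetric constants to block systems. Borrowed arguments are credited where they are used.

We shall need three known results.

**Lemma 1.1** by Mader (1970) and Watkins (1970). *If $A\ne\emptyset$ and $\bar A\ne V$, then $|\partial A|\ge2\Delta/3$.*

**Lemma 1.2**, a standard consequence of Harper (1966). *There is an absolute $c_0>0$ such that every $W\subseteq B_2^k$ of density $\mu$ satisfies $|\partial W|\ge c_0\,\mu(1-\mu)2^k/\sqrt k$.*

**Lemma 1.3** by Tessera and Tointon (2024; the case $d=1$, see their Corollary 1.10 and Section 7.3). *There are absolute $\varepsilon_0,n_0,C_0>0$ with the following property. Let $T$ be a finite symmetric generating set of a group, containing the identity. If $|T^n|\le\varepsilon_0n^2|T|$ for an integer $n\ge n_0$, then $|T^m|\le C_0(m/n)|T^n|$ for all integers $m\ge n$.*

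Lemma 1.2 is used only in Section 5. Lemma 1.3 is used only for the last sentence of Theorem 3.1, on which no other result depends.

## 2. The cutting off algorithm

Translates of a set with small boundary take the place of the levels. The next argument was used for Hamming balls by Balogh, Mészáros and Wagner (2018).

**Lemma 2.1.** *For every $U\subseteq V$ and $m\ge1$ there is $S\subseteq U$ with $|S|\le\varphi(m)|U|$ such that every component of $U\setminus S$ has at most $m$ points.*

*Proof.* Use induction on $|U|$, the empty set being trivial. Let $A$ attain $\varphi(m)$. By transitivity,
$$\sum_{g\in\Gamma}|U\cap g\partial A|=\varphi(m)\sum_{g\in\Gamma}|U\cap g\bar A|.$$
Hence some $g$ satisfies $U\cap g\bar A\ne\emptyset$ and $|U\cap g\partial A|\le\varphi(m)|U\cap g\bar A|$. Put $U\cap g\partial A$ into $S$ and apply the induction hypothesis to $U\setminus g\bar A$. No edge joins this last set to $gA$. ∎

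**Algorithm 1**

1. Put $U=V$.
2. If $|U|=1$, output its point and stop. Otherwise take $S$ from Lemma 2.1 with $m=|U|/2$ and evaluate $f$ on $S$.
3. Let $x\in U$ have the least value found so far. Evaluate $f$ at the neighbours of $x$ in $U$. If none is better than $x$, output $x$ and stop.
4. Let $y$ be the best of these neighbours. Replace $U$ by the component of $U\setminus S$ containing $y$, and go to item 2.

In the first pass $S\neq\emptyset$, because $G$ is connected. From then on, all of $\partial U$ has been evaluated and a best evaluated point lies in $U$. Item 4 preserves these two properties. Indeed, $y$ is better than all points of $S$, so $y\notin S$, and the new boundary lies in $S\cup\partial U$. Hence the output is a local minimum, for any $f$.

**Lemma 2.2.** *Algorithm 1 makes at most $15\Phi$ evaluations.*

*Proof.* Consider a pass with $|U|=u\ge2$, and put $r=\min\{\Delta,u\}$. Let $1\le|A|\le u/2$. If $\bar A=V$, then $|\partial A|/|\bar A|\ge1/2$. Otherwise Lemma 1.1 gives
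$$\frac{|\partial A|}{|\bar A|}\ge\frac{2r/3}{u/2+2r/3}\ge\frac{r}{2u}.$$
So $r\le2u\varphi(u/2)$, and the pass costs at most $3u\varphi(u/2)$.

The interval $(u/4,u/2]$ contains at least $u/5$ integers. The cost is therefore at most $15\sum_{u/4<m\le u/2}\varphi(m)$. Each pass at least halves $u$, so these intervals are disjoint. ∎

We now show that no algorithm does much better. The first step is a form of the adversary of Llewellyn, Tovey and Trick (1989).

**Lemma 2.3.** $D(G)\ge\operatorname{td}(G)-1$.

*Proof.* The adversary keeps a connected set $C$ of points without values, initially $V$. Each new group of values it assigns is smaller than all earlier values.

Suppose that $x\in C$ is evaluated and $|C|\ge2$. Some component $C'$ of $C\setminus\{x\}$ has $\operatorname{td}(C')\ge\operatorname{td}(C)-1$, since optimal trees of the components can be hung below $x$. The set $C\setminus C'$ is connected. The adversary gives it distinct values decreasing towards $x$ along a spanning tree, and replaces $C$ by $C'$. The point $x$ has a neighbour in $C'$, which will get a smaller value. So no point outside $C$ can become a local minimum.

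After at most $\operatorname{td}(G)-2$ evaluations we still have $|C|\ge2$. Values decreasing towards any chosen point of $C$ complete $f$ to a unimodal function. Hence the minimum is not yet determined. ∎

The next lemma is a vertex-separator analogue of Lemma 3.2 of Le Coz and Gournay (2019), which concerns edge boundaries.

**Lemma 2.4.** *If every component of $V\setminus S$ has at most $m$ points, then $\varphi(m)\le\varphi(2m)+3|S|/N$.*

*Proof.* Let $A$ attain $\varphi(2m)$. After translating $A$, we may assume that $r=|S\cap\bar A|$ is at most $|S||\bar A|/N$.

Group the components of $V\setminus S$ into as few classes $W_i$ as possible, subject to $|A\cap W_i|\le m$. Any two classes together contain more than $m$ points of $A$. So there are at most three classes.

Put $A_i=A\cap W_i$. Then $\partial A_i\subseteq(S\cap\bar A)\cup(\partial A\cap W_i)$. By the definition of $\varphi$, we have $\varphi(m)|A_i|\le(1-\varphi(m))|\partial A_i|$. Summing over $i$ gives
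$$\varphi(m)(|A|-r)\le(1-\varphi(m))(3r+|\partial A|).$$
Hence $\varphi(m)|\bar A|\le|\partial A|+3r$. Divide by $|\bar A|$. ∎

**Theorem 2.1.** *For every finite connected vertex-transitive graph with $N\ge 2$,*
$$\Phi/6\le\operatorname{td}(G)-1\le D(G)\le D'(G)\le15\Phi.$$

*Proof.* Only the first inequality remains. Take a tree of height $\operatorname{td}(G)$ as in the definition. Let $n(x)$ be the number of descendants of $x$, including $x$. Removing $S_m=\{x:n(x)>m\}$ leaves components of at most $m$ points. Counting pairs of a point and a proper ancestor gives
$$\sum_{m\ge1}|S_m|=\sum_x(n(x)-1)\le N(\operatorname{td}(G)-1).$$
Also $\sum_{m\ge1}\varphi(2m)\le\Phi/2$ by monotonicity. Summing Lemma 2.4 over $m$ now yields $\Phi\le\Phi/2+3(\operatorname{td}(G)-1)$. ∎

## 3. The ring alternative

To compute $\Phi$ we must know how $\varphi(m)$ grows as $m$ decreases. In this section we fix $A$ with $1\le|A|\le N/2$ and put $\eta=|\partial A|/|A|$.

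For uniformly random $g\in\Gamma$ define
$$p(x,y)=\Pr(gy\in A\mid gx\in A),\qquad \rho(x,y)=1-p(x,y).$$
This averaging goes back to Babai and Szegedy (1992) and to Coulhon and Saloff-Coste (1993).

All events $\{gx\in A\}$ have probability $|A|/N$. So $\rho(x,y)$ is a fixed multiple of the probability of the symmetric difference of two such events. Thus $\rho$ is a $\Gamma$-invariant pseudometric. It has three further properties.

- If $x,y$ are neighbours, then $\rho(x,y)\le\eta$, because $gx\in A$ and $gy\notin A$ imply $gy\in\partial A$.
- We have $\sum_yp(x,y)=|A|\le N/2$. So every $x$ has a point $y$ with $\rho(x,y)\ge1/2$.
- By the same identity, the size $v(r)$ of a closed $\rho$-ball of radius $r<1$ is at most $|A|/(1-r)$.

**Lemma 3.1.** *If $\eta\le r\le1/4$, then $v(r)\le48r|A|$.*

*Proof.* Follow a path of $G$ from $x$ to a point at $\rho$-distance at least $1/2$. For $0\le i\le1/(12r)$, let $x_i$ be its first point with $\rho(x,x_i)\ge3ir$. Then $\rho(x,x_i)<3ir+r$. The balls of radius $r$ about the $x_i$ are disjoint and lie within distance $3/4$ of $x$. Hence $v(r)/(12r)\le v(3/4)\le4|A|$. ∎

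**Lemma 3.2.** *Let $K\ge1$ and $1\le\alpha\le2$. Suppose that $v(r)\le(Kr)^\alpha|A|$ whenever $\eta\le r\le1/K$. Then*
$$\varphi(m)\le32K\eta\,(|A|/m)^{1/\alpha}\qquad(1\le m\le|A|).$$

*Proof.* Put $k=\lceil6K(|A|/m)^{1/\alpha}\rceil$ and $j=k+1$. It suffices to prove $\varphi(m)\le4j\eta$, so we may assume $j\eta\le1$.

Take independent uniform $g_1,\dots,g_j\in\Gamma$ and let $I=\bigcap_ig_i^{-1}A$. Then $\mathbf E|I|=N(|A|/N)^j$. Since $\bar I\subseteq\bigcap_ig_i^{-1}\bar A$,
$$\mathbf E|\partial I|\le\big((1+\eta)^j-1\big)\mathbf E|I|\le2j\eta\,\mathbf E|I|.$$
Furthermore $\mathbf E|I|^2=M\,\mathbf E|I|$, where
$$M=\sum_yp(x,y)^j\le\sum_yp(x,y)e^{-k\rho(x,y)}\le\int_0^\infty e^{-u}\min\{|A|,v(u/k)\}\,du.$$

By hypothesis, $\min\{|A|,v(r)\}\le(Kr)^\alpha|A|$ for all $r\ge\eta$. Apply this with $r=\max\{u,1\}/k\ge\eta$. We obtain
$$M\le(K/k)^\alpha|A|\int_0^\infty e^{-u}(1+u^2)\,du=3(K/k)^\alpha|A|\le m/2.$$
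So the outcomes with $|I|>m$ contribute at most $\mathbf E|I|^2/m\le\mathbf E|I|/2$ to $\mathbf E|I|$. Consequently some outcome has $1\le|I|\le m$ and $|\partial I|\le4j\eta|I|$. ∎

To improve on the linear bound of Lemma 3.1, fix $\delta\ge\eta$. Call a pair $(x,y)$ a *link* if $\rho(x,y)\le\delta$, and give it length $\rho(x,y)/\delta$. Let $d(x,y)$ be the least length of a chain of links from $x$ to $y$. A shortest chain is a *geodesic*.

Then $d$ is an invariant pseudometric with $d\ge\rho/\delta$. The links are exactly the pairs with $d\le1$, and edges of $G$ have $d\le\eta/\delta$. The size $\beta(r)$ of a closed $d$-ball of radius $r$ satisfies
$$\beta(1)=v(\delta),\qquad\beta(r)\le v(r\delta).$$

The next lemma plays the part of the Tube Lemma of DeVos and Mohar (2011). Their proof uses uncrossing; ours averages a local coordinate over the group.

**Lemma 3.3.** *Let $\delta\ge\eta$, $a\ge2$ and $41a\delta\le1/4$. Then either*
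$$\beta(41a-1)\ge42\,\beta(a-1),\tag{3.1}$$
*or $G$ is an $(s,t)$-ring with $st\le192|\partial A|$.*

*Proof.* Assume that (3.1) fails.

*Step 1: a ball resembles an interval.* The $d$-diameter is at least $1/(2\delta)\ge82a$. Take a geodesic $\gamma$ of at least this length, starting at a point $x_0$. Choose $o\in\gamma$ with $40a\le d(x_0,o)\le40a+1$. Write
$$|x|=d(o,x),\qquad\psi(x)=d(x_0,x)-d(x_0,o).$$
The function $\psi$ is 1-Lipschitz and preserves distances on $\gamma$. Its values on $\gamma$ meet every closed unit interval in $[-40a,40a]$.

Put $z_0=o$. For $i=1,\dots,20$ choose $z_{\pm i}\in\gamma$ with $\pm\psi(z_{\pm i})\in[2ai-1,2ai]$. The 41 balls of radius $a-1$ about these points are disjoint and lie in $\{|x|\le41a-1\}$. A point with $|x|\le40a$ at distance more than $2a$ from $\gamma$ would give a 42nd such ball. So there is no such point.

Put $w=8a\ge16$. Passing to nearest points of $\gamma$, we get
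$$d(x,y)-w\le|\psi(x)-\psi(y)|\le d(x,y)\qquad(|x|,|y|\le5w).\tag{3.2}$$

*Step 2: a function on links that is not a gradient.* Let $F(x)$ be $\psi(x)/w$ truncated to $[-\frac12,\frac12]$. For a link $(x,y)$ define
$$\omega(x,y)=\begin{cases}F(y)-F(x)&\text{if }|x|,|y|\le5w,\\0&\text{otherwise.}\end{cases}$$
If $3w/2\le|x|\le5w$, then (3.2) gives $|\psi(x)|\ge w/2$, so $F(x)=\pm\frac12$. Two such points joined by a link have the same value of $F$. Therefore
$$|\omega(x,y)|\le d(x,y)/w,\qquad\omega(x,y)\ne0\ \Rightarrow\ \min\{|x|,|y|\}<3w/2.\tag{3.3}$$

Call a function on links a *gradient* if it equals $u(y)-u(x)$ for some $u:V\to\mathbb R$. Suppose that $\omega$ is the gradient of $u$. Summing along $\gamma$ gives $u(z_{20})-u(z_{-20})=1$. Let $y$ be a point farthest from $o$. By transitivity, $|y|$ is the diameter.

One of $z_{\pm20}$, call it $z$, has $u(z)\ne u(y)$. By (3.3), a geodesic from $y$ to $z$ contains a point $x$ with $|x|<3w/2$. Then
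$$d(y,z)=d(y,x)+d(x,z)\ge|y|+|z|-3w>|y|,$$
since $|z|\ge5w-1$. This is impossible, so $\omega$ is not a gradient.

*Step 3: symmetries preserve $\omega$ up to sign and gradients.* First let $|go|\le1$. Then $\big||gx|-|x|\big|\le1$ for all $x$. On the annulus $3w\le|x|\le4w$, both $\psi$ and $\psi\circ g$ satisfy (3.2). Their absolute values at $x$ lie in $[|x|-w-1,|x|+1]$, and in particular are nonzero.

Suppose that two points $x,y$ of the annulus have equal signs under one of these functions and opposite signs under the other. Then
$$|x|+|y|-2w-2\le d(x,y)\le\big||x|-|y|\big|+2w+2.$$
This gives $6w\le4w+4$, which is false. So there is a sign $\epsilon$ with $F(gx)=\epsilon F(x)$ on the whole annulus.

Put $u(x)=F(gx)-\epsilon F(x)$ for $|x|\le4w$, and $u(x)=0$ elsewhere. On every link,
$$\omega(gx,gy)-\epsilon\,\omega(x,y)=u(y)-u(x).$$
If $|x|,|y|\le4w$, this holds by definition. Otherwise $|x|,|y|>4w-1$ and all four terms vanish.

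The elements with $|go|\le1$ generate $\Gamma$. To see this, take any $g$ and write a chain of links from $o$ to $go$ as $g_0o,\dots,g_ko$, with $g_0=1$ and $g_k=g$. Each $g_{i-1}^{-1}g_i$ moves $o$ by at most $1$.

It follows that every $g\in\Gamma$ has a sign $\epsilon(g)$ for which $\omega(gx,gy)-\epsilon(g)\omega(x,y)$ is a gradient. By Step 2 this sign is unique. Hence $\epsilon$ is a homomorphism.

*Step 4: a map to the circle.* Define
$$\bar\omega(x,y)=\frac1{|\Gamma|}\sum_{g\in\Gamma}\epsilon(g)\,\omega(gx,gy).$$
Then $\bar\omega-\omega$ is a gradient, and $\bar\omega(gx,gy)=\epsilon(g)\bar\omega(x,y)$.

Modulo $1$, $\omega$ is the gradient of the function equal to $F$ on $\{|x|\le5w\}$ and to $\frac12$ elsewhere. So there is $\theta:V\to\mathbb R/\mathbb Z$ with $\theta(y)-\theta(x)\equiv\bar\omega(x,y)$ on links. The function $\theta(gx)-\epsilon(g)\theta(x)$ does not change along links. Thus
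$$\theta(gx)=\epsilon(g)\theta(x)+c_g.\tag{3.4}$$

The map $\theta$ takes at least three values. Otherwise we could lift its values to real numbers at most $\frac12$ apart. Since $|\bar\omega|\le1/16$, the gradient of this lift would equal $\bar\omega$, contrary to Step 2.

Now let $xy$ be an edge of $G$. By (3.3), $\omega(gx,gy)$ vanishes unless $|gx|\le2w$. Since $\eta\le2w\delta\le1/4$, Lemma 3.1 gives
$$|\bar\omega(x,y)|\le\frac{\eta}{\delta w}\cdot\frac{v(2w\delta)}N\le\frac{96|\partial A|}N=:\tau.\tag{3.5}$$

*Step 5: the blocks.* Take as blocks the $\ell\ge3$ fibres of $\theta$, in cyclic order. By (3.4), $\Gamma$ permutes them by maps $i\mapsto\pm i+c$. By transitivity they have a common size $s=N/\ell$. For the same reason, the two gaps of the circle next to a value of $\theta$ have the same total length for every value. This total is therefore $2/\ell$.

Every value thus touches a gap of length at least $1/\ell$. As $\ell\ge3$, there are at least two such gaps. Since $G$ is connected, some edge joins the two arcs of values that they separate. Hence $\tau\ge1/\ell$.

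Any $j$ consecutive gaps have total length at least $(j-1)/\ell$. By (3.5), an edge spans at most $\tau\ell+1\le2\tau\ell$ gaps. So $G$ is an $(s,t)$-ring with $t=\lfloor2\tau\ell\rfloor$, and $st\le2\tau N=192|\partial A|$. ∎

**Theorem 3.1.** *Let $G$ be finite, connected and vertex-transitive, and let $1\le|A|\le N/2$. Then $G$ is an $(s,t)$-ring with $st\le192|\partial A|$, or*
$$\varphi(m)\le15000\,\frac{|\partial A|}{|A|}\Big(\frac{|A|}m\Big)^{1-1/156}\qquad(1\le m\le|A|).\tag{3.6}$$
*With another absolute constant in place of $15000$, the exponent can be replaced by $1/2$.*

*Proof.* Suppose there is no such ring. Then (3.1) holds for all $\delta$ and $a$ allowed in Lemma 3.3.

Let $\eta\le r\le1/8$. Take the largest integer $J\ge0$ with $\delta:=1/(8\cdot41^J)\ge r$. Then $41^{-J}<328r$. Apply (3.1) with $a=2\cdot41^j$ for $0\le j<J$. This gives
$$42^Jv(\delta)\le\beta(2\cdot41^J)\le v(1/4)\le\tfrac43|A|.$$
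With $\alpha=\ln42/\ln41$ we obtain
$$v(r)\le\tfrac43(328r)^\alpha|A|\le(440r)^\alpha|A|.$$
Since $1/\alpha<1-1/156$, Lemma 3.2 with $K=440$ proves (3.6).

For the last assertion, fix $J$ with $(42/41)^J>4C_0$. Let $\eta\le\delta\le1/K$, where $K$ is a large absolute constant. Put $n=\lfloor1/(4\cdot41^J\delta)\rfloor-1$. For large $K$ we have $n\ge n_0$ and $n\ge1/(8\cdot41^J\delta)$.

Fix a point $o$, and let $T=\{g:d(o,go)\le1\}$. As in Step 3, $T^k$ consists of those $g$ for which $go$ can be reached from $o$ by at most $k$ links. Hence $|T^k|=\beta'(k)|\Gamma|/N$, where $\beta'(k)$ counts the points so reachable. In a geodesic with fewest links, any two consecutive links have total length more than $1$. Therefore $\beta'(k)\le\beta(k)\le\beta'(2k+1)$.

Apply (3.1) with $a=41^j(n+1)$ for $0\le j<J$:
$$42^J\beta'(n)\le\beta\big(41^J(n+1)-1\big)\le\beta'(4\cdot41^Jn).$$
By the choice of $J$, the conclusion of Lemma 1.3 fails. So its hypothesis fails, and
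$$\varepsilon_0n^2v(\delta)<\beta'(n)\le v(1/4)\le\tfrac43|A|.$$
Thus $v(\delta)\le(K\delta)^2|A|$ if $K$ is large enough. Lemma 3.2 now applies with $\alpha=2$. ∎

The exponent $1/2$ is best possible. Take the $q\times q$ torus, with $\Gamma$ generated by the translations and a quarter turn. A band $A$ of $\lfloor q/2\rfloor$ rows has $|\partial A|=2q$, while $\varphi(1)=4/5$. So no smaller exponent works for large $q$, provided the ring alternative fails.

It does fail. Squares commute in a dihedral group, and the half turn is a square that inverts all translations. Hence the fourth power of every translation acts trivially on the blocks of a ring. This forces $\ell\le16$, so $st\ge q^2/16$.

## 4. The effectiveness of cutting off

**Theorem 4.1.** *For every finite connected vertex-transitive graph with $N\ge2$,*
$$D(G)\asymp D'(G)\asymp\operatorname{td}(G)\asymp\Phi\asymp b\ln(N/m_*).$$
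*If $G$ is not an $(s,t)$-ring with $st\le96b$, then*
$$b/54\le D(G)\le D'(G)\le10^8\,b.$$

*Proof.* By Theorem 2.1 it suffices to estimate $\Phi$. First,
$$\Phi\ge\lfloor N/2\rfloor\frac h{1+h}\ge\frac b9.\tag{4.1}$$

Let $A$ attain $h$. Then $|\partial A|\le b/2$, and $\varphi(m)\le h$ for $m\ge|A|$. If there is no ring with $st\le96b$, Theorem 3.1 gives $\varphi(m)\le15000h(N/m)^{1-1/156}$ for all $m\le N$. Hence $\Phi\le15000\cdot156\,b$. With (4.1), this proves the second assertion.

For every $G$, Lemmas 3.1 and 3.2 with $K=48$ and $\alpha=1$ give in the same way
$$\varphi(m)\le1536\,b/m\qquad(1\le m\le N).\tag{4.2}$$

*Upper estimate.* In an $(s,t)$-ring, $\lfloor\ell/2\rfloor$ consecutive blocks contain between $N/3$ and $N/2$ points, and their boundary has at most $2st$ points. So every ring satisfies $st\ge b/6$.

If $m_0>0$, apply Theorem 3.1 to a set defining $m_0$. The ring alternative is impossible, because $192/2000<1/6$. Summing (3.6) gives $\sum_{m\le m_0}\varphi(m)=O(b)$. The terms with $m\le b/4$ add up to at most $b/4$. By (4.2), the terms with $m>m_*$ add up to $O(b\ln(N/m_*))$. Since $N/m_*\ge2$, the upper estimate follows.

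*Lower estimate.* Let $4m_*\le m\le N/2$, and take any $A$ with $1\le|A|\le m$. Put $j=\lfloor m/|A|\rfloor$, so that $m/2<j|A|\le m$. A union of $j$ independent random translates of $A$ has expected size
$$N\big(1-(1-|A|/N)^j\big)\ge j|A|/2>m_0.$$
So some such union has more than $m_0$ and at most $N/2$ points. Its boundary has at most $j|\partial A|$ points. By the definition of $m_0$, we get $j|\partial A|>b/2000$, and hence $|\partial A|/|A|>b/(2000m)$.

As $m\ge b$, it follows that $\varphi(m)\ge b/(4000m)$. Summing over $m$ gives $\Phi\ge\frac b{4000}\big(\ln(N/m_*)-O(1)\big)$. Together with (4.1), this completes the proof. ∎

**Corollary 4.1.** *There are absolute $c,C>0$ with $c\,hN\le D(G)\le C\,hN\ln(4/h)$. Thus a sequence of finite connected vertex-transitive graphs has $D(G)=o(N)$ if and only if $h\to0$.*

*Proof.* We have $2\le N/m_*\le4/h$. ∎

The logarithm does occur. Replace each point of an $\ell$-cycle by a clique of size $s$, and join consecutive cliques completely. By Lemma 1.1, every nonempty set of at most $N/2$ points has at least $s$ boundary points. So $2s\le b\le6s$ and $m_0=0$, which gives $D(G)\asymp s\ln\ell$.

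**Corollary 4.2.** *If every cyclic or dihedral quotient of $\Gamma$ has order at most $q$, then $D'(G)=O(hN\ln2q)$.* (The group $\mathbb Z_2^2$ counts as dihedral.)

*Proof.* Only a ring with $st\le96b$ needs attention. The image of $\Gamma$ acting on its blocks is cyclic or dihedral. It is transitive on $N/s\ge1/(96h)$ blocks. Hence $N/m_*\le4/h\le384q$. ∎

**Corollary 4.3.** *The treewidth and the pathwidth of every finite connected vertex-transitive graph with $N\ge2$ are both $\asymp hN$.*

*Proof.* The lower bound is standard. Every tree decomposition has a bag $S$ whose removal leaves components of at most $N/2$ points. Either $|S|>3N/4$, or some union of these components has between $N/4$ and $N/2$ points. In both cases $|S|\ge b/4$.

Treewidth is at most pathwidth, and pathwidth is less than treedepth. So Theorem 4.1 gives the upper bound unless $G$ is a ring with $st\le96b$. For such a ring, use the bags
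$$V_1\cup\dots\cup V_t\cup V_i\cup\dots\cup V_{i+t}\qquad(i=1,\dots,\ell),$$
omitting indices above $\ell$. They form a path decomposition with bags of size at most $3st$. ∎

## 5. Some classical neighbourhoods

It remains to estimate $h$ in examples. A *parallel move of width $k$* takes $x$ to $g_1\cdots g_kx$, where the $g_i\in\Gamma$ are commuting involutions and each $g_ix$ is a neighbour of $x$.

**Lemma 5.1.** *If any two points are joined by at most $L$ parallel moves of width at most $k$, then $h\ge c_0/(4L\sqrt k)$.*

*Proof.* Define $\rho$ from a set $A$ attaining $h$. For a move of width $j\le k$, put $\pi(z)=g_1^{z_1}\cdots g_j^{z_j}x$ for $z\in B_2^j$. This map takes neighbours to neighbours.

For $g\in\Gamma$ let $W_g=\{z:g\pi(z)\in A\}$. If $z\in\partial W_g$, then $g\pi(z)\in\partial A$. Apply Lemma 1.2 to $W_g$ and average over $g$. For independent uniform $z,z'$ this gives
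$$\mathbf E\,\rho(\pi(z),\pi(z'))\le h\sqrt k/c_0.$$
By invariance, the average over $z'$ alone does not depend on $z$. The triangle inequality then shows that the move covers $\rho$-distance at most $2h\sqrt k/c_0$. Some two points are at distance at least $1/2$, and the lemma follows. ∎

**Theorem 5.1.** *For the following graphs, $D$, $D'$, the treedepth, the pathwidth and the treewidth all have the stated order. In the last row the constants may depend on $k$.*

| Points | Neighbours differ by | Order |
|---|---|---|
| $B_2^n$ | one coordinate | $2^n/\sqrt n$ |
| $k$-subsets of an $n$-set, $1\le k\le n/2$ | exchange of one element | $\binom nk/\sqrt k$ |
| permutations of $n$ items | a transposition | $n!/\sqrt n$ |
| permutations of $n$ items | an adjacent transposition | $n!/n^{3/2}$ |
| undirected tours of $n$ cities | replacement of at most $k$ edges, $k\ge3$ fixed | $(n-1)!/\sqrt n$ |

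*Proof.* Take $\Gamma=\mathbb Z_2^n$ in the first row and $\Gamma=S_n$ in the others. All their cyclic or dihedral quotients have order at most $6$. By Section 4 it suffices to prove $h\asymp1/\sigma$, where $\sigma$ is $\sqrt n$, $\sqrt k$, $\sqrt n$, $n^{3/2}$ and $\sqrt n$ respectively.

*Upper bounds.* Let $H=\{1,\dots,\lfloor n/2\rfloor\}$. In the five rows consider, respectively:

1. the number of ones;
2. $|x\cap H|$;
3. $|x(H)\cap H|$;
4. the number of inversions;
5. the number of tour edges leaving $H$.

Each statistic changes by $O(1)$ along an edge. Each is asymptotically normal with standard deviation of order $\sigma$ as $\sigma\to\infty$. These are the classical limit theorems for the binomial and hypergeometric laws, for inversions, and for runs (Wald and Wolfowitz, 1940).

So there are $\Omega(\sigma)$ sublevel sets with sizes between $N/4$ and $N/2$ and with pairwise disjoint boundaries. One of them shows that $h=O(1/\sigma)$. For bounded $\sigma$, use $h\le2$.

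*Lower bounds.* In the first two rows Lemma 5.1 applies with $L=1$. For subsets this recovers an estimate of Christofides, Ellis and Keevash (2013).

For permutations, multiplying $x$ on the right by disjoint allowed transpositions $t_i$ is a parallel move, with $g_i=xt_ix^{-1}$. Every permutation is a product of two involutions, so $L=2$ suffices in the third row. Odd–even transposition sorting takes at most $n$ rounds (Knuth, 1973, Section 5.3.4), so $L=n$ suffices in the fourth.

For tours, let $P$ be the graph of sequences $(a_2,\dots,a_n)$ with $1\le a_j<j$, in which neighbours differ in one coordinate. It is vertex-transitive, and Lemma 5.1 with $L=1$ gives $h(P)=\Omega(1/\sqrt n)$.

The product $(2\ a_2)(3\ a_3)\cdots(n\ a_n)$ runs exactly once through the $n$-cycles. Changing one $a_j$ multiplies it by a 3-cycle, so only three cities change their successors. Forgetting orientation gives a two-to-one map from $P$ onto the tours, which takes neighbours to equal or neighbouring tours. Taking preimages of sets shows that $h\ge h(P)$. ∎

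## Conclusions

On every finite connected vertex-transitive graph, cutting off by translates of sets with small boundary is optimal among deterministic algorithms, up to an absolute factor in the number of evaluations. The fraction of the space that must be examined has the order of the vertex expansion, multiplied by a logarithm that can be unbounded only for rings. In particular, the logarithm that binary search over levels produces on the Boolean cube can be removed.

The constants have not been optimized, and the work of finding the cuts is not counted. For polymodal functions the algorithm returns a local minimum, which need not be global.

## REFERENCES

Aldous, D. (1983). Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, **11**(2), 403–413.

Antamoshkin, A., and Y. Koshkin (1991). The cutting off algorithms for pseudoboolean optimization. *Informatica*, **2**(4), 539–551.

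Babai, L., and M. Szegedy (1992). Local expansion of symmetrical graphs. *Combin. Probab. Comput.*, **1**, 1–11.

Balogh, J., T. Mészáros and A. Z. Wagner (2018). Two results about the hypercube. arXiv:1710.08509.

Brânzei, S., I. Panageas and D. Paparas (2026). The query complexity of local search in rounds on general graphs. arXiv:2601.13266.

Christofides, D., D. Ellis and P. Keevash (2013). An approximate isoperimetric inequality for $r$-sets. *Electron. J. Combin.*, **20**(4), P15.

Coulhon, T., and L. Saloff-Coste (1993). Isopérimétrie pour les groupes et les variétés. *Rev. Mat. Iberoamericana*, **9**, 293–314.

DeVos, M., and B. Mohar (2011). Small separations in vertex transitive graphs. arXiv:1110.4885.

Dinh, H., and A. Russell (2010). Quantum and randomized lower bounds for local search on vertex-transitive graphs. *Quantum Inf. Comput.*, **10**, 636–652.

Harper, L. H. (1966). Optimal numberings and isoperimetric problems on graphs. *J. Combin. Theory*, **1**, 385–393.

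Knuth, D. E. (1973). *The Art of Computer Programming*, Vol. 3. Addison-Wesley.

Le Coz, C., and A. Gournay (2019). Separation profiles, isoperimetry, growth and compression. arXiv:1910.11733.

Llewellyn, D. C., C. Tovey and M. Trick (1989). Local optimization on graphs. *Discrete Appl. Math.*, **23**(2), 157–178.

Mader, W. (1970). Über den Zusammenhang symmetrischer Graphen. *Arch. Math.*, **21**, 331–336.

Mimura, M. (2014). Multi-way expanders and imprimitive group actions on graphs. arXiv:1403.2322.

Santha, M., and M. Szegedy (2004). Quantum and classical query complexities of local search are polynomially related. In *Proc. 36th ACM Symposium on Theory of Computing*. pp. 494–501.

Tessera, R., and M. Tointon (2024). Balls in groups: volume, structure and growth. arXiv:2403.02485.

Wald, A., and J. Wolfowitz (1940). On a test whether two samples are from the same population. *Ann. Math. Statist.*, **11**, 147–162.

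Watkins, M. E. (1970). Connectivity of transitive graphs. *J. Combin. Theory*, **8**, 23–29.
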